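\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\out}[2]{\langle #1,\,#2\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\setlist[enumerate]{label=(\roman*)}

\title{The Complexity of Minmax Robust Efficiency in Biobjective Linear and Integer Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Minmax robustness has three standard extensions to several objectives: point-based, hull-based and set-based efficiency. Chlumsky-Harttmann, Schmidt and Sch\"obel developed algorithms for the first and asked for an extension to the last. We determine the complexity of testing whether a given solution is efficient under each of the three concepts. We consider two objectives that are affine in the decision and in the scenario, bounded continuous or mixed-integer feasible sets, and uncertainty sets given as a list, a polytope, or the integer points of a polytope. Data are encoded in binary and the test is exact.

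For linear problems with polytopal uncertainty, the point-based test is polynomial, but the set-based test is NP-complete, already with one decision variable. It becomes $\Pi_2^p$-complete with integer decisions and $\Pi_3^p$-complete with integer scenarios. It is coNP-complete even with one integer variable, one integer uncertain parameter, and no constraints other than bounds. On the positive side, all set-based efficient solutions of a pure integer problem can be listed in output-polynomial time, given an oracle for single-objective robust integer problems.

\section{Introduction}

If the objectives of an optimization problem are uncertain, a decision produces a set of outcome vectors, one for each scenario. A cautious decision maker can compare such sets in three ways. \emph{Point-based} efficiency \cite{KL} keeps only the worst value of each objective, although these values may come from different scenarios. \emph{Set-based} efficiency \cite{EIS} compares the outcome sets themselves, and \emph{hull-based} efficiency \cite{BF} compares their convex hulls.

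Chlumsky-Harttmann, Schmidt and Sch\"obel \cite{CSS} compute the extreme supported point-based efficient solutions of biobjective mixed-integer problems. They combine dichotomic search with optimization-pessimization or with dualization. For continuous bilinear problems over polytopes, they obtain the whole Pareto frontier from a number of linear programs proportional to its size. They name the extension to set-based efficiency as an open direction. For that concept there are scalarizations which find some of the efficient solutions \cite{EIS}, characterizations by scalarizing functions \cite{BF}, and approximations by larger multiobjective problems \cite{EQ}.

We show that the set-based concept is inherently harder. Our main object is the most basic question, whether a given solution is efficient. Theorem~\ref{thm:main} classifies it for all three concepts, for the four instance classes used in the experiments of \cite{CSS} and for explicit scenario lists. Theorem~\ref{thm:fixed} shows that fixing the dimensions makes every case polynomial except set-based efficiency with integer scenarios. That case is hard even if the decision and the scenario are each a single integer. We then turn from testing to computing solutions.

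We are not aware of an earlier classification of the hull-based or set-based test. The point-based case is essentially a single-objective matter and is included for comparison; see \cite{PKGH} for the complexity of single-objective robust optimization. Containment between projections of polyhedra is known to be coNP-complete when the dimension of the image is part of the input \cite{Kel}, whereas our outcome sets are planar. Our polytopal construction uses a deformed cube with an exponentially large shadow, cf.\ \cite{AZ}. The idea of hiding a hard problem along such a path appears in \cite{DS}, and in \cite{SC} for bilevel programs with one leader variable. Nguyen and Pak \cite{NP} proved that linear integer sentences of type $\exists\forall\exists$ are NP-complete with six variables. Our smallest instances give sentences of this type with three variables and one product, and their hardness comes from quadratic congruences \cite{MA}.

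Section~\ref{sec:prelim} defines the problem and states the classification. Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:poly} and~\ref{sec:finite} prove hardness for polytopal and for finite uncertainty sets. Section~\ref{sec:algo} deals with computing solutions, and Section~\ref{sec:concl} lists open questions.

\section{Problem definition and preliminaries}\label{sec:prelim}

\paragraph{Uncertain biobjective problems.}
We minimize $f(x,\xi)\in\R^2$ over $x\in\cX$, where the scenario $\xi\in\cU$ is unknown. All data are rational and encoded in binary. Throughout we assume the following.
\begin{itemize}
\item (A1) $\cX=P\cap(\Z^k\times\R^{n-k})$ for a polytope $P$ given by inequalities. We call $\cX$ \emph{continuous} if $k=0$ and \emph{pure integer} if $k=n$.
\item (A2) $\cU\subseteq\R^m$ is an explicit \emph{list}, a \emph{polytope} given by inequalities, or \emph{discrete}, meaning the set of integer points of such a polytope. The input includes one scenario, so $\cU\neq\emptyset$.
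\item (A3) $f_i(x,\xi)=(1,\xi)^tM_i(1,x)$ with matrices $M_1,M_2$.
\end{itemize}
Adding to $x$ and to $\xi$ a coordinate fixed to $1$ gives the bilinear form used in \cite{CSS}.

\paragraph{Three concepts of efficiency.}
The relations $\le$ and $<$ are componentwise. Let $\R^2_\ge$ be the nonnegative quadrant and $\R^2_\succeq=\R^2_\ge\setminus\{0\}$. The elements of $f(x,\cU)$ are the \emph{outcomes} of $x$, and $f_i^\cU(x)=\max_{\xi\in\cU}f_i(x,\xi)$. A solution $x$ \emph{dominates} $\bar x$ if
\begin{align*}
f^\cU(x)&\in f^\cU(\bar x)-\R^2_\succeq &&\text{(point-based)},\\
f(x,\cU)&\subseteq \conv f(\bar x,\cU)-\R^2_\succeq &&\text{(hull-based)},\\
f(x,\cU)&\subseteq f(\bar x,\cU)-\R^2_\succeq &&\text{(set-based)}.
\end{align*}
In each case $\bar x$ is \emph{efficient} if no $x\in\cX$ dominates it. If $\cU$ is a polytope, the outcome sets are convex and the last two concepts agree. For $\lambda\in[0,1]$ put
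\[
h(x,\lambda)=\max_{\xi\in\cU}\ \lambda f_1(x,\xi)+(1-\lambda)f_2(x,\xi).
\]
This function is convex in each argument. Set-based dominance is transitive and strictly decreases $h(\cdot,1/2)$. Hence every minimizer of $h(\cdot,1/2)$ is set-based efficient \cite{EIS}.

\paragraph{The problem to be classified.}
The \emph{efficiency test} asks whether a given rational $\bar x\in\cX$ is efficient. We write $\Sigma_j^p$, $\Pi_j^p$ and $\Delta_{j+1}^p=\PP^{\Sigma_j^p}$ for the classes of the polynomial hierarchy.

\begin{thm}\label{thm:main}
Under (A1)--(A3), the efficiency test belongs to the class shown below. In every case not marked $\PP$, it is complete for that class under polynomial many-one reductions.
\begin{center}\upshape
\begin{tabular}{llccc}
\toprule
$\cX$ & $\cU$ & point-based & hull-based & set-based\\
\midrule
continuous & list & $\PP$ & $\PP$ & $\coNP$\\
continuous & polytope & $\PP$ & $\NP$ & $\NP$\\
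continuous & discrete & $\Delta_2^p$ & $\Sigma_2^p$ & $\Pi_3^p$\\
\midrule
mixed-integer & list & $\coNP$ & $\coNP$ & $\coNP$\\
mixed-integer & polytope & $\coNP$ & $\Pi_2^p$ & $\Pi_2^p$\\
mixed-integer & discrete & $\Pi_2^p$ & $\Pi_3^p$ & $\Pi_3^p$\\
\bottomrule
\end{tabular}
\end{center}
The hardness results of the second and third rows hold for $n=1$. Those of the last three rows hold for pure integer $\cX$.
\end{thm}

\begin{thm}\label{thm:fixed}
Assume (A1)--(A3) and let $n$ and $m$ be fixed.
\begin{enumerate}
\item The point-based and hull-based tests are polynomial. So is the set-based test if $\cU$ is a list or a polytope. For discrete $\cU$ the set-based test is in $\coNP$.
\item The set-based test is $\coNP$-complete for $n=m=1$, with $\cX$ and $\cU$ intervals of integers.
\item It is also $\coNP$-complete if $\cX$ is a real interval and $\cU\subseteq\Z^5$ is discrete.
\end{enumerate}
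\end{thm}

\paragraph{Results from the literature.}
We use the following facts.
\begin{itemize}
\item (F1) Deciding Boolean sentences with $j$ alternating quantifier blocks is $\Sigma_j^p$-complete if the first block is existential and $\Pi_j^p$-complete otherwise. If the last block is existential, the formula may be taken in 3-CNF \cite{Sto,Wra}.
\item (F2) Read assignments as binary numbers. Deciding whether a Boolean formula is satisfiable and its largest satisfying assignment is odd is $\Delta_2^p$-complete \cite{Kre}.
\item (F3) Given positive integers $\alpha\le\mu$ and $c$, it is NP-complete to decide whether $v^2\equiv\alpha\pmod\mu$ for some $v\in\{1,\dots,c\}$ \cite{MA}.
\item (F4) Linear optimization over a polytope whose inequalities have encoding length at most $\ell$ needs time, and a number of separation calls, polynomial in $\ell$, the dimension and the size of the objective \cite{GLS}. Mixed-integer linear programming is polynomial for a fixed number of integer variables \cite{Len}.
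\item (F5) In fixed dimension, the vertices of the integer hull of a rational polytope can be listed in polynomial time \cite{CHKM,Har}.
\item (F6) For fixed $m$, a rational polytope $Q\subseteq\R^m$ and a rational polyhedron $Q'\subseteq\R^{2m}$, the sentence $\forall\xi'\in Q\cap\Z^m\ \exists\xi\in\Z^m\colon(\xi',\xi)\in Q'$ is decidable in polynomial time \cite{Kan}, \cite[Theorem~4.2]{ES}.
\end{itemize}

\paragraph{Conventions for the reductions.}
The tested solution will always be $\bar x=0$. We describe an outcome by its \emph{position} $\pi$ and \emph{height} $\eta$, writing $\out{\pi}{\eta}=(\eta+\pi,\eta-\pi)$. Then
\begin{equation}\label{eq:cone}
\out{\pi'}{\eta'}\le\out{\pi}{\eta}\iff|\pi'-\pi|\le\eta-\eta',
\end{equation}
and the same holds with $<$ on both sides.

Put $S(x)=f(x,\cU)-\R^2_\ge$. We say that $x$ \emph{exceeds} $\bar x$ if $S(x)\not\subseteq S(\bar x)$; then $x$ does not dominate $\bar x$ in the set-based sense. We say that $x$ is \emph{strictly better} than $\bar x$ if each outcome of $x$ is $<$ some outcome of $\bar x$; then $x$ dominates $\bar x$ in all three senses.

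Several reductions use the polytope and the function
\[
P_r=\{(x_0,\dots,x_r)\colon 0\le x_0\le1,\ 0\le x_i\le x_0\},\qquad
d(x,t)=\sum_{i=1}^r\bigl(x_i(1-t_i)+(x_0-x_i)t_i\bigr).
\]
If $\cX=P_0=[0,1]$ or $\cX=P_r\cap\Z^{r+1}$, every $x\neq0$ in $\cX$ has the form $x=s(1,a)$ with $0<s\le1$ and $a\in\{0,1\}^r$. For such $x$ and $t_i\in[0,1]$ we have $d(x,t)=s\sum_{i\le r}|a_i-t_i|$.

With one binary variable per subformula, the satisfying assignments of a Boolean formula are the projection of a discrete set with a polynomial-size description. We call a pair $(\cU,f)$ a \emph{family} of outcomes, and we join families by the disjunctive formulation of Balas \cite{Bal}.

\begin{lemma}\label{lem:join}
Let $(\cU^1,f^1)$ and $(\cU^2,f^2)$ be both discrete or both polytopal, with dimensions $m_1,m_2$ and explicit bounds on all coordinates. In polynomial time one can construct a family of the same type in dimension $m_1+m_2+1$ with the following outcome set at every $x$: the union $f^1(x,\cU^1)\cup f^2(x,\cU^2)$ in the discrete case, and its convex hull in the polytopal case.
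\end{lemma}
\begin{proof}
Use scenarios $(\sigma,\xi^1,\xi^2)$ with $0\le\sigma\le1$. Multiply the right-hand sides of the system for $\xi^1$ by $\sigma$ and those for $\xi^2$ by $1-\sigma$. Set $f_i=(\sigma,\xi^1)^tM_i^1(1,x)+(1-\sigma,\xi^2)^tM_i^2(1,x)$.
\end{proof}

\section{Upper bounds for the efficiency test}\label{sec:upper}

Call a vector or an inequality \emph{short} if its encoding length is polynomially bounded in the input size. Let $V=\cU$ if $\cU$ is a list or discrete, and let $V$ be the vertex set if $\cU$ is a polytope. The elements of $V$ are short, and the maxima defining $h$ and $f^\cU$ are attained in $V$.

Let $\Lambda(\bar x)$ consist of $0$, $1/2$, $1$ and the breakpoints of the piecewise linear function $h(\bar x,\cdot)$. A breakpoint is determined by two elements of $V$ and is therefore short. The next lemma is a finite version of the familiar comparison of convex sets by support functions, cf.\ \cite{Jahn}.

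\begin{lemma}\label{lem:weights}
Consider the condition
\begin{equation}\label{eq:W}
h(x,\lambda)\le h(\bar x,\lambda),\quad\text{with strict inequality if }0<\lambda<1.
\end{equation}
The following are equivalent: \textup{(a)} $x$ dominates $\bar x$ in the hull-based sense; \textup{(b)} \eqref{eq:W} holds for all $\lambda\in[0,1]$; \textup{(c)} \eqref{eq:W} holds for all $\lambda\in\Lambda(\bar x)$.
\end{lemma}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c). Assume (c). Between consecutive elements of $\Lambda(\bar x)$, the function $h(x,\cdot)-h(\bar x,\cdot)$ is convex. It is nonpositive at both ends and negative at one or both, so (b) follows.

Assume (b) and let $Q=\conv f(\bar x,\cU)$. By separation, $f(x,\cU)\subseteq Q-\R^2_\ge$. An outcome of $x$ outside $Q-\R^2_\succeq$ would thus be a Pareto-maximal point of the polytope $Q$. Such a point maximizes a weighted sum with positive weights over $Q$, which contradicts the strict inequality in \eqref{eq:W}.
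\end{proof}

For a finite set $\Lambda\subseteq[0,1]$, some $x\in\cX$ satisfies \eqref{eq:W} on all of $\Lambda$ if and only if
\begin{equation}\label{eq:T}
\max\{\delta\colon x\in\cX,\ 0\le\delta\le1,\ h(x,\lambda)+\lambda(1-\lambda)\delta\le h(\bar x,\lambda)\text{ for all }\lambda\in\Lambda\}
\end{equation}
is positive. For a list, \eqref{eq:T} is an explicit mixed-integer linear program. For a polytope it becomes one by dualizing each maximum $h(x,\lambda)$, as in \cite[Section~5.3]{CSS}. In both cases it has $k$ integer variables. For discrete $\cU$, an NP oracle evaluates $h$ and separates the constraints.

\begin{lemma}\label{lem:upper}
Each test belongs to the class stated in Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
We first show that a dominated $\bar x$ is dominated by a short solution. Suppose a finite system of short linear inequalities, some of them strict, has a solution in $\cX$. Then it has a short one, however many inequalities there are: fix the integer coordinates, maximize a common slack $\delta\le1$ of the strict inequalities, and take an optimal vertex. Point-based dominance is such a system, namely $f^\cU(x)\le f^\cU(\bar x)$ with a strictly smaller sum of components, written out over $V$. Hull-based dominance is one by Lemma~\ref{lem:weights}(c). For set-based dominance with finite $\cU$, start from a dominating solution and fix, for each $\xi'$, a scenario $\xi$ for which $f(\bar x,\xi)$ covers its outcome. The requirements $f(x,\xi')\in f(\bar x,\xi)-\R^2_\succeq$ then form such a system.

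\emph{Point-based.} For continuous $\cX$, minimize $f_1^\cU+f_2^\cU$ subject to $f^\cU(x)\le f^\cU(\bar x)$. This takes polynomial time for lists and polytopes. For discrete $\cU$ it takes polynomial time with an NP oracle, by (F4). For mixed-integer $\cX$, quantify over all short $x$ and evaluate $f^\cU$. This gives $\coNP$, or $\Pi_2^p$ for discrete $\cU$.

\emph{Hull-based.} For a list, $\Lambda(\bar x)$ can be computed in polynomial time. We solve \eqref{eq:T} if $\cX$ is continuous and quantify over all short $x$ otherwise.

Now let $\cU$ be a polytope or discrete. If $\cX$ is continuous, the solutions $x\in\cX$ of \eqref{eq:W} form a convex set for each $\lambda$. By Lemma~\ref{lem:weights} and Helly's theorem, $\bar x$ is efficient if and only if \eqref{eq:T} equals $0$ for some set $\Lambda$ of at most $n+1$ short weights. Guessing $\Lambda$ gives $\NP$ for polytopes and $\Sigma_2^p$ for discrete sets. If $\cX$ is mixed-integer, $\bar x$ is efficient if and only if every short $x\in\cX$ violates \eqref{eq:W} for some short $\lambda$. This gives $\Pi_2^p$ for polytopes and, since $h$ needs an NP oracle, $\Pi_3^p$ for discrete sets.

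\emph{Set-based.} Polytopes are covered by the hull-based case. For finite $\cU$, the solution $\bar x$ is dominated if and only if
\begin{equation}\label{eq:EAE}
\exists\text{ short }x\in\cX\quad\forall\xi'\in\cU\quad\exists\xi\in\cU\colon\quad f(x,\xi')\in f(\bar x,\xi)-\R^2_\succeq .
\end{equation}
This gives $\coNP$ for lists and $\Pi_3^p$ for discrete sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
For the point-based and hull-based tests, replace $\cU$ by the list of vertices of $\conv\cU$, using (F5) in the discrete case. The programs above can then be solved by (F4). This also settles the set-based test for polytopes.

For a list, whether $x$ dominates $\bar x$ in the set-based sense depends only on the signs of the affine functions $f_i(\cdot,\xi')-f_i(\bar x,\xi)$ at $x$. For fixed $n$ we can enumerate the polynomially many cells of this hyperplane arrangement and test each for a point of $\cX$ by (F4).

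For discrete $\cU$ and given $x$, the last condition in \eqref{eq:EAE} consists of two inequalities and one strict inequality. Clearing denominators makes the strict one non-strict. By (F6), the sentence \eqref{eq:EAE} is then in $\NP$.
\end{proof}

\section{Hardness for polytopal uncertainty}\label{sec:poly}

We build an outcome polygon whose upper boundary visits all truth assignments. Moving away from $\bar x=0$ raises this boundary at satisfying assignments, and lowers it everywhere if there are none.

Let $\phi$ be a 3-CNF formula in $q$ variables with at least one clause, no clause containing a variable twice. The first $r\ge0$ variables are called $a$ and the others $b$. For a clause $C$ and $t\in[0,1]^q$, let $\ell_C(t)$ be the sum of its literals, read as $t_i$ or $1-t_i$. Put $K=10q$, $\gamma=1/(4K)$ and $\epsilon=\gamma^q/4$. Let $\cU$ consist of all $(t,\beta)\in[0,1]^q\times[-1,1/4]$ with
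\[
t_{i+1}\le Kt_i,\quad t_{i+1}\le K(1-t_i)\quad(i<q),\qquad \beta\le\ell_C(t)-\tfrac34\quad\text{for all clauses }C .
\]
With $w(t)=\sum_{i=1}^q\gamma^it_i$, define for $x\in P_r$
\begin{equation}\label{eq:gadget}
f(x,(t,\beta))=\out{t_1}{w(t)+\epsilon(x_0\beta-d(x,t))}.
\end{equation}
This satisfies (A3). The largest admissible $\beta$ is $\bar\beta(t)=\min\{1/4,\min_C\ell_C(t)-3/4\}$. Put $g(x,t)=x_0\bar\beta(t)-d(x,t)$.

Let $T(y)=\min\{Ky,K(1-y),1\}$. The \emph{orbit} of $\pi\in[0,1]$ is the vector $\tau$ with $\tau_1=\pi$ and $\tau_{i+1}=T(\tau_i)$. Note that $(\tau,\bar\beta(\tau))\in\cU$.

\begin{lemma}\label{lem:profile}
For $x\in P_r$ and $\pi\in[0,1]$, the largest height of an outcome of $x$ at position $\pi$ is $H_x(\pi)=w(\tau)+\epsilon g(x,\tau)$, where $\tau$ is the orbit of $\pi$. If $H_x<H_{x'}$ everywhere, then $x$ is strictly better than $x'$. If $H_x>H_{x'}$ somewhere, then $x$ exceeds $x'$.
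\end{lemma}
\begin{proof}
Let $(t,\beta)\in\cU$ with $t_1=\pi$, and put $\delta=\tau-t$. Since $t_i\le T(t_{i-1})$ and $T$ is $K$-Lipschitz, we have $\delta_i\ge-K|\delta_{i-1}|$. Hence $\delta_i\ge|\delta_i|-2K|\delta_{i-1}|$ for $i\ge2$. Using $\delta_1=0$ and $2K\gamma=1/2$ we obtain
\[
w(\tau)-w(t)=\sum_i\gamma^i\delta_i\ge\tfrac12\sum_i\gamma^i|\delta_i|\ge2\epsilon\|\delta\|_1 .
\]
Both $\bar\beta$ and $d(x,\cdot)$ are $1$-Lipschitz in the $1$-norm, so $g(x,t)-g(x,\tau)\le2\|\delta\|_1$. The orbit therefore gives the largest height. The claim on strictly better solutions now follows from \eqref{eq:cone}.

As a function of $\pi$, the entry $\tau_i$ is $K^{i-1}$-Lipschitz. So $H_{x'}$ has Lipschitz constant at most $\sum_i(\gamma^i+2\epsilon)K^{i-1}\le\frac2K\sum_i4^{-i}<1$. By \eqref{eq:cone}, every $\out{\pi}{\eta}\in S(x')$ with $\pi\in[0,1]$ then satisfies $\eta\le H_{x'}(\pi)$. This proves the last claim.
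\end{proof}

\begin{lemma}\label{lem:sat}
Let $x=s(1,a)$ with $0<s\le1$ and $a\in\{0,1\}^r$. If $\phi(a,\cdot)$ is satisfiable, then $g(x,\tau)>0$ for some orbit $\tau$. Otherwise $g(x,\tau)<0$ for every orbit.
\end{lemma}
\begin{proof}
Since $g$ is linear in $x$, we may take $s=1$. Every $z\in\{0,1\}^q$ is within $1/K$ of an orbit in each coordinate. To see this, put $\tau_q=z_q$ and go backwards, with $\tau_i=\tau_{i+1}/K$ if $z_i=0$ and $\tau_i=1-\tau_{i+1}/K$ if $z_i=1$. If $z=(a,b)$ satisfies $\phi$, this orbit has $g(x,\tau)\ge1/4-1/K-r/K>0$.

Now let $\phi(a,\cdot)$ be unsatisfiable and let $\tau$ be any orbit. At most one entry of $\tau$ lies in $(1/K,1-1/K)$, because such an entry is followed by $1,0,0,\dots$. Round $\tau$ to a nearest $z\in\{0,1\}^q$. If $z$ does not begin with $a$, then $d(x,\tau)\ge1/2$ and $g(x,\tau)\le-1/4$. Otherwise $z$ violates a clause $C$. Then $\ell_C(\tau)\le1/2+2/K<3/4$, so $g(x,\tau)\le\bar\beta(\tau)<0$.
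\end{proof}

\begin{thm}\label{thm:poly}
For polytopal $\cU$, the set-based and hull-based tests are $\NP$-hard if $\cX=[0,1]$, and $\Pi_2^p$-hard if $\cX$ is pure integer.
\end{thm}
\begin{proof}
We have $g(0,\cdot)=0$. By Lemmas~\ref{lem:profile} and~\ref{lem:sat}, the solution $s(1,a)$ exceeds $0$ if $\phi(a,\cdot)$ is satisfiable, and is strictly better than $0$ otherwise. For $\cX=P_0$, the solution $0$ is thus efficient if and only if $\phi$ is satisfiable. For $\cX=P_r\cap\Z^{r+1}$, it is efficient if and only if $\forall a\,\exists b\,\phi(a,b)$. Apply (F1).
\end{proof}

\section{Hardness for finite uncertainty sets}\label{sec:finite}

\subsection{Set-based efficiency}

The next two constructions use two kinds of outcomes. \emph{Anchors} keep their position and sink as $x$ leaves $0$. \emph{Probes} change position, share a common height, and rise as $x$ leaves $0$. By \eqref{eq:cone}, a probe of $x\neq0$ can lie in $S(0)$ only if it is below an anchor of $0$.

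\begin{lemma}\label{lem:list}
The set-based test is $\coNP$-hard for continuous $\cX$ and a list $\cU$. All three tests are $\coNP$-hard for pure integer $\cX$ and $|\cU|=1$.
\end{lemma}
\begin{proof}
Take a 3-CNF formula in $r$ variables and read its literals as $x_i$ and $x_0-x_i$. Let $\cX$ consist of those $x\in P_r$ for which the literals of every clause sum to at least $x_0$. Using unit vectors as scenarios, create anchors $\out{j}{-x_0}$ for $j\in\{0,10,30\}$, a probe $\out{20+10x_0}{x_0-2}$, and probes $\out{10x_i}{x_0-2}$ for $i=1,\dots,r$.

If $a$ is a satisfying assignment, then $(1,a)$ is strictly better than $0$. Conversely, suppose that $x\ne0$ does not exceed $0$. Every probe then has position within $2$ of $\{0,10,30\}$. So $x_0\ge0.8$, and each $x_i$ is within $0.2$ of $\{0,1\}$. The rounded assignment satisfies the formula, since a violated clause would have sum at most $0.6<x_0$.

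For the second claim, take the integer points of $\cX$ and $f=(-x_0,-x_0)$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $A$ be a discrete set, and let $B\subseteq\Z$ be the image of a discrete set $B'$ under an integral affine map. Let $G(x,\xi)$, for $x\in\R$ and $\xi\in A$, be affine in each argument with integer coefficients. Call $u\in\{0,\dots,c\}$ \emph{good} if $G(u,A)\subseteq B$, where $c\ge1$. Assume that $0$ is not good and that $G(\cdot,\xi)$ has slope $\pm1$ for some $\xi\in A$.

Then one can construct in polynomial time a discrete family on $[0,c]$ such that
\begin{enumerate}
\item every good $u$ is strictly better than $0$, and
\item every $x\in(0,c]$ that does not exceed $0$ is within $1/4$ of a good $u$.
\end{enumerate}
Its scenarios have one coordinate more than those of $A$ and $B'$ together.
\end{lemma}
\begin{proof}
Let $L\ge1$ bound the absolute slopes of $G(\cdot,\xi)$ for $\xi\in A$, and put $\Gamma=8(L+1)$. By Lemma~\ref{lem:join}, join the anchors $\out{\Gamma j}{-x}$ for $j\in B$ with the probes $\out{\Gamma G(x,\xi)}{x/c-2}$ for $\xi\in A$. At a good $u$, every outcome has negative height and a position in $\Gamma B$. This gives (i).

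Suppose $x>0$ does not exceed $0$. Then each $G(x,\xi)$ is within $2/\Gamma$ of $B$. The scenario of slope $\pm1$ shows that $x$ is within $2/\Gamma$ of an integer $u\in[0,c]$. Each integer $G(u,\xi)$ is therefore within $2(L+1)/\Gamma<1$ of $B$, so $u$ is good.
\end{proof}

\begin{thm}\label{thm:pi3}
For discrete $\cU$ the set-based test is $\Pi_3^p$-hard, both for $\cX=[0,c]$ and for $\cX=\{0,\dots,c\}$.
\end{thm}
\begin{proof}
Consider a sentence $\exists a\,\forall b\,\exists e\,\phi(a,b,e)$. Using binary expansions, identify the assignments $a$ with $1,\dots,c$ and the assignments $b$ with $A=\{0,\dots,c'\}$. Put
\[
G(x,\xi)=x+(c+1)\xi,\qquad B=\{a+(c+1)b\colon\phi(a,b,e)\text{ holds for some }e\}.
\]
The number $0$ is not good, and $a\ge1$ is good if and only if $\forall b\,\exists e\,\phi(a,b,e)$. By Lemma~\ref{lem:cover}, the solution $0$ is efficient if and only if the sentence is false.
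\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(iii)]
Let $\alpha,\mu,c$ be as in (F3). Put $D=c+1$, $A=\{0,\dots,c\}$ and $G(x,\xi)=\xi-x+D(x\xi-\alpha)$. The slope for $\xi=0$ is $-1$. Let
\[
B=\{e+Dy+D\mu z\colon(e,y,z)\in\Z^3,\ 0\le e\le c,\ |y|\le(c^2+\mu+1)e,\ 0\le z\le c^2\}.
\]
Let $u,\xi\in\{0,\dots,c\}$. If $\xi\ne u$, then $G(u,\xi)=e+Dy$ with $1\le e\le c$ and $-\mu-1\le y\le c^2$, so $G(u,\xi)\in B$. The remaining value $G(u,u)=D(u^2-\alpha)$ lies in $B$ if and only if $u^2-\alpha=\mu z$ with $0\le z\le c^2$. As $1\le\alpha\le\mu$, this means that $u\ge1$ and $u^2\equiv\alpha\pmod\mu$. Lemma~\ref{lem:cover} gives an instance with $m=1+3+1$ in which $0$ is efficient if and only if the congruence has no solution in $\{1,\dots,c\}$.
\end{proof}

\subsection{One decision variable and one uncertain parameter}

For $m=1$ there is no room for separate anchors and probes, because the outcomes of every solution form a single arithmetic progression. The set $S(0)$ will be a regular staircase, and the outcomes of a dominating solution have to step over its gaps. One gap bounds the step length and the next one tests the congruence.

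\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
Let $\alpha,\mu,c$ be as in (F3), and put
\[
K=40\mu c^3,\quad M=\frac{K^3-(\alpha-\frac14)K}{\mu},\quad
\theta=\frac{K-\frac12}{M-K},\quad\sigma=\frac{\theta}{2\mu},\quad N=\Bigl\lceil\frac{3M}{2K}\Bigr\rceil .
\]
Then $M$ is an integer, $M\ge20K^2$ and $0<\sigma<\theta<1$. Take $\cX=\{0,\dots,M-K+c\}$, $\cU=\{0,\dots,N\}$ and
\[
f_1(x,\xi)=(M-x)\xi+(1-\theta)x,\qquad f_2(x,\xi)=-f_1(x,\xi)-(1+\sigma)x .
\]
The outcomes of $0$ are $(jM,-jM)$ for $j=0,\dots,N$. Fix $x\in\cX\setminus\{0\}$ and write
\[
u=M-x,\qquad v=K-u\le c,\qquad\rho=\theta x-u=(1+\theta)v-\tfrac12 .
\]
The values $p_\xi=f_1(x,\xi)=M-\rho+(\xi-2)u$ form a progression with step $u$. We have $f(x,\xi)\le f(0,j)$ if and only if $p_\xi\le jM\le p_\xi+(1+\sigma)x$, and likewise with strict inequalities. Define the \emph{gaps} $I_j=(jM,\,jM+u-\sigma x)$. Since $u-\sigma x=M-(1+\sigma)x$, we obtain two criteria:
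\begin{itemize}
\item If some $p_\xi$ lies in a gap, then $x$ exceeds $0$.
\item If $u>\sigma x$, and all $p_\xi$ lie in $(0,3M)$ and outside the closures of $I_0,I_1,I_2$, then $x$ is strictly better than $0$.
\end{itemize}

\emph{Case $v\le0$.} Here $\rho<0$, so $0<p_2-M=u-\theta x<u-\sigma x$. Thus $p_2\in I_1$ and $x$ exceeds $0$.

\emph{Case $1\le v\le c$.} Here $0<\rho<2c$ and $\frac{39}{40}K\le u<K$. From $\sigma x=(u+\rho)/(2\mu)$ we get
\begin{equation}\label{eq:tol}
2c<\frac{u}{2\mu}<\sigma x<\frac u\mu .
\end{equation}
The bound $M\ge20K^2$ gives $u<p_0<M$ and $2M+u<p_N<3M$. So the progression starts beyond $I_0$ and passes $I_1$ and $I_2$.

For $j=1,2$, let $R_j\in[0,u)$ be the remainder of $jM-p_2$ modulo $u$. The two terms adjacent to $jM$ are $jM-R_j$ and $jM+u-R_j$. Hence the progression avoids the closure of $I_j$ if $0<R_j<\sigma x$, and it meets $I_j$ if $R_j>\sigma x$. We have $R_1=\rho$, so by \eqref{eq:tol} the closure of $I_1$ is avoided.

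The number $R_2/u$ is the fractional part of $(M+\rho)/u$. Dividing by $u=K-v$ gives
\[
\frac{M+\rho}{u}=\frac{K^2+Kv}{\mu}+\frac{v^2-\alpha+\frac14}{\mu}+E,\qquad
E=\frac1u\Bigl(\frac{v^3-(\alpha-\frac14)v}{\mu}+\rho\Bigr).
\]
The first summand is an integer, and $|E|\le4c^3/u<1/(8\mu)$. Let $e\in\{0,\dots,\mu-1\}$ be the remainder of $v^2-\alpha$ modulo $\mu$. Then
\[
\frac{e+\frac18}{\mu}<\frac{R_2}{u}<\frac{e+\frac38}{\mu}.
\]
If $e=0$, then \eqref{eq:tol} gives $0<R_2<\sigma x$, and $x$ is strictly better than $0$. If $e\ge1$, it gives $R_2>\sigma x$, and $x$ exceeds $0$.

Every $v\in\{1,\dots,c\}$ belongs to some $x\in\cX\setminus\{0\}$. So $0$ is efficient if and only if none of them solves $v^2\equiv\alpha\pmod\mu$.
\end{proof}

In each of our set-based reductions, either some solution is strictly better than $0$ or all other solutions exceed $0$. These hardness results therefore also hold for the weak and strict variants of set-based efficiency defined in \cite{EIS}.

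\subsection{Hull-based and point-based efficiency}

\begin{lemma}\label{lem:hull}
For discrete $\cU$, the hull-based test is $\Sigma_2^p$-hard if $\cX=[0,1]$, and $\Pi_3^p$-hard if $\cX$ is pure integer.
\end{lemma}
\begin{proof}
Consider $\exists a\,\forall b\,\exists e\,\phi(a,b,e)$, where $a$ has $r\ge0$ bits and $(a,b)$ has $q$ bits. For $z\in\{0,1\}^q$ let $\pi=\sum_i2^{i-1}z_i$. With additional binary coordinates for the products $z_iz_j$, the square $\pi^2$ is linear in the scenario. Put $\kappa=2^{-q-2}$ and join the families
\begin{align*}
&\out{\pi}{\kappa(-\pi^2-x_0)}&&\text{for all }z\text{ with }\exists e\,\phi(z,e),\\
&\out{\pi}{\kappa(-\pi^2-\tfrac12+\tfrac14x_0-d(x,z))}&&\text{for all }z .
\end{align*}
Let $x=s(1,a)$ with $0<s\le1$. Compared with $0$, every outcome sinks, except those of the second family with $z=(a,b)$ for some $b$. If $\forall b\,\exists e\,\phi(a,b,e)$ holds, these are strictly below outcomes of $0$ from the first family. Then $x$ is strictly better than $0$.

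Otherwise some $z=(a,b)$, with position $\pi^*$, is missing from the first family. Since $0\le2\kappa\pi^*<1$, the functional $\eta+2\kappa\pi^*\pi$ is a weighted sum of the objectives with positive weights. On the parabola $\eta=-\kappa\pi^2$ it equals $\kappa((\pi^*)^2-(\pi-\pi^*)^2)$. Positions are integers, so its maximum over the outcomes of $0$ is $\kappa((\pi^*)^2-\frac12)$, attained by the second family at $\pi^*$. At $x$ this outcome is higher, so $x$ does not dominate $0$.

Thus $0$ is efficient if and only if the sentence is false. Take $\cX=P_0$ for $r=0$, and $\cX=P_r\cap\Z^{r+1}$ in general.
\end{proof}

\begin{lemma}\label{lem:point}
For discrete $\cU$, the point-based test is $\Delta_2^p$-hard if $\cX=[0,1]$, and $\Pi_2^p$-hard if $\cX$ is pure integer, even if $f_1=f_2$.
\end{lemma}
\begin{proof}
Let $y$ range over $0$ and the satisfying assignments of a formula, and let $y_0$ be the last bit of $y$. Put $f_1=f_2=y+x(2y_0-1)/4$. For every $x\in[0,1]$ the largest $y$ is the worst case. So $0$ is efficient if and only if this $y$ is odd, and (F2) applies.

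For $\cX=P_r\cap\Z^{r+1}$, join the values $x_0/2-d(x,z)$, for $z$ satisfying $\phi$, with the single value $-x_0$. The worst value at $0$ is $0$. At $(1,a)$ it is $1/2$ if $\phi(a,\cdot)$ is satisfiable, and negative otherwise. So $0$ is efficient if and only if $\forall a\,\exists b\,\phi(a,b)$.
\end{proof}

Theorem~\ref{thm:main} now follows from Lemmas~\ref{lem:upper}, \ref{lem:list}, \ref{lem:hull} and~\ref{lem:point} and Theorems~\ref{thm:poly} and~\ref{thm:pi3}.

\section{Computing set-based efficient solutions}\label{sec:algo}

\subsection{Limits}

In the point-based linear case, the methods of \cite{CSS} solve few linear programs whenever the frontier is small. In the set-based case, even an answer consisting of one interval is hard to obtain.

\begin{corol}\label{cor:interval}
For $\cX=[0,1]$ and polytopal $\cU$, it is $\NP$-hard to distinguish instances whose set of set-based efficient solutions is $[0,1]$ from those where it is $\{1\}$.
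\end{corol}
\begin{proof}
Use \eqref{eq:gadget} with $r=0$, so that $H_x=w(\tau)+\epsilon x\bar\beta(\tau)$. If $\phi$ is unsatisfiable, then $\bar\beta<0$ on all orbits. So $1$ is strictly better than every other solution and is the only efficient one. If $\phi$ is satisfiable, then $\bar\beta$ is positive on some orbit. It is negative on the orbit near an assignment that violates a clause. By Lemma~\ref{lem:profile}, any two distinct solutions then exceed each other.
\end{proof}

A single efficient solution can be found by minimizing $h(\cdot,1/2)$. However, such a solution may still be improvable for some trade-offs at no loss for the others. The usual solution concept of set optimization excludes this. It calls $x$ \emph{minimal} if no $x'\in\cX$ has $S(x')\subsetneq S(x)$. Finding even one such solution is hard.

\begin{thm}\label{thm:find}
Suppose a polynomial-time algorithm finds a minimal solution in one of the following settings, at least on the instances that have an integral minimal solution.
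\begin{enumerate}
\item If it does so for $\cX=[0,1]$ and polytopal $\cU$, then $\PP=\NP$.
\item If it does so with an $\NP$ oracle for pure integer $\cX$ and polytopal $\cU$, then $\Delta_2^p=\Sigma_2^p$.
\item If it does so with a $\Sigma_2^p$ oracle for discrete $\cU$, and for real intervals $\cX$ or for integer intervals $\cX$, then $\Delta_3^p=\Sigma_3^p$.
\end{enumerate}
\end{thm}
\begin{proof}
We always stop the algorithm at its time bound.

(i) We use the selection argument of Selman \cite{Sel}. Obtain $\phi^0$ and $\phi^1$ from $\phi$ by adding a unit clause that sets one variable to $0$ or to $1$. Let $f^0,f^1$ be their families \eqref{eq:gadget} with $r=0$. Both have the same set $S(0)$, which we call $S_0$. Join $f^0(x,\cdot)$, $f^1(1-x,\cdot)$ and the constant family $f^0(0,\cdot)$. In the new instance, $S(x)\supseteq S_0$ for all $x$.

If only $\phi^0$ is satisfiable, then equality holds exactly for $x=0$, by Lemmas~\ref{lem:profile} and~\ref{lem:sat}. So $0$ is the only minimal solution. If only $\phi^1$ is satisfiable, the same holds for $x=1$. Replace $\phi$ by $\phi^0$ if the algorithm returns $0$, and by $\phi^1$ otherwise. This preserves satisfiability. After $q$ rounds all variables are set, and we evaluate $\phi$.

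(ii) Take the integer instance of Theorem~\ref{thm:poly}, join it with the constant family $f(0,\cdot)$, and impose $x_0=1$. Every new set $S(x)$ contains the old set $S(0)$. For $x=(1,a)$, equality holds if and only if $\forall b\,\neg\phi(a,b)$. If such an $a$ exists, every minimal solution therefore provides one. One oracle call checks the returned $a$, and this decides $\exists a\,\forall b\,\neg\phi(a,b)$.

(iii) Treat the instance of Theorem~\ref{thm:pi3} in the same way, imposing $x\ge1$. If a good $u$ exists, it is minimal, and by Lemma~\ref{lem:cover} every minimal solution rounds to a good integer. One call to the $\Sigma_2^p$ oracle checks whether the rounded output is good.
\end{proof}

\subsection{Algorithms}

Dichotomic search and dualization remain useful if the search is run over the scenarios. For polytopal $\cU$, let $\nu$ be the number of Pareto-maximal vertices of the polygon $f(\bar x,\cU)$.

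\begin{corol}
For polytopal $\cU$, the set-based test can be carried out with $O(\nu)$ linear programs and one mixed-integer linear program. The latter has $k$ integer variables and size polynomial in $\nu$ and the input. In particular, the test is polynomial if $k$ is fixed and $\cU$ is a box.
\end{corol}
\begin{proof}
Dichotomic search for $\max_{\xi\in\cU}f(\bar x,\xi)$ finds the $\nu$ vertices with $O(\nu)$ linear programs; see \cite[Section~3.1]{CSS}. They determine $\Lambda(\bar x)$, which has at most $\nu+2$ elements. By Lemma~\ref{lem:weights} it remains to solve \eqref{eq:T} for this set. The image of a box is a Minkowski sum of $m$ segments in the plane and has $O(m)$ vertices, so (F4) gives the last claim.
\end{proof}

For pure integer problems we can list all efficient solutions by successive exclusion, as Klein and Hannan \cite{KH} do in the deterministic case.

\begin{thm}\label{thm:list}
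Assume (A1)--(A3) with pure integer $\cX$. Suppose an oracle solves single-objective minmax problems of arbitrary dimension with a pure integer feasible set and the same type of uncertainty set. Then all set-based efficient solutions can be listed in time polynomial in the input size and their number.
\end{thm}
\begin{proof}
Start with $\mathcal L=\emptyset$. Minimize $h(x,1/2)$ over all $x\in\cX\setminus\mathcal L$ that no member of $\mathcal L$ dominates. Add a minimizer to $\mathcal L$, and repeat until the problem is infeasible.

Suppose $x'$ dominates a minimizer $x$. Then $h(x',1/2)<h(x,1/2)$, so $x'$ belongs to $\mathcal L$ or is dominated by a member of $\mathcal L$. By transitivity a member of $\mathcal L$ dominates $x$, which is impossible. So only efficient solutions are added. Each of them stays feasible until it is added, so all are found.

It remains to solve the subproblem. Consider the question whether it has a solution with value at most a given bound and with some prescribed bits. For lists this is in $\NP$. For polytopes it is in $\NP$ by Lemma~\ref{lem:weights}: guess $x$ and one short weight for each member of $\mathcal L$. For discrete $\cU$ it is in $\Sigma_2^p$: guess $x$ and one outcome of each member of $\mathcal L$, and then quantify universally over the outcomes of $x$. The oracle problem is $\NP$-hard by the proof of Lemma~\ref{lem:list}, and $\Sigma_2^p$-hard for discrete $\cU$ by the proof of Lemma~\ref{lem:point}. So the oracle answers these questions. The optimal value is a short rational number, and binary search finds it and a minimizer with polynomially many of them.
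\end{proof}

This is consistent with Theorem~\ref{thm:main}, because there may be exponentially many efficient solutions.

\section{Conclusions and further research}\label{sec:concl}

The three minmax concepts coincide for one objective, but for two objectives they differ in complexity unless the polynomial hierarchy collapses. With continuous decisions and discrete uncertainty, their tests are complete for three different classes. The question raised in \cite{CSS} has a negative answer for linear problems with general polytopal uncertainty: unless $\PP=\NP$, the set-based efficient set cannot be computed in polynomial time even when it is a single interval. For pure integer problems, Theorem~\ref{thm:list} gives a positive answer in the output-sensitive sense. It relies on generic reductions to the oracle, so practical formulations of its subproblem remain to be found.

Our results concern exact efficiency. The reductions in Section~\ref{sec:poly} and those in fixed dimension use exponentially small relative differences, and they do not rule out approximation schemes. We also leave open the set-based test for continuous decisions and discrete uncertainty sets of dimension at most four.

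\end{document}
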